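\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\makeatletter\renewcommand*\@biblabel[1]{}\makeatother

\begin{document}
\title{\textbf{On Volatility and Deterrence in a Strategic Model of Pollution Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} In the impulse game of Ferrari and Koch (2019), a firm expands a polluting output and a government cuts it back. Their numerical study finds that both agents wait longer when volatility rises, as real options theory suggests. We ask whether this is a property of the game, and show that it is not. We assume smooth data, a drift without zeros and single-peaked net payoffs, and let the variance parameter $\eps$ vanish. Threshold equilibria that stay in a compact set accumulate only at two kinds of deterministic cycles. Either the agent who opposes the drift is unconstrained by her opponent, or she stops exactly where the opponent is indifferent about striking back. For almost every value of the opponent's fixed cost, each cycle of the second kind is the limit of a locally unique branch of equilibria. Along this branch all four thresholds move in the same direction, at a rate of order $\log(1/\eps)$, so exactly one agent waits \emph{less} as volatility rises. For positive drift and almost every fixed cost of the firm, under growth conditions and a conflict condition, such branches exist and contain all threshold equilibria with small $\eps$. In the example of Ferrari and Koch, taken at low volatility, the threshold equilibrium is unique and the firm invests earlier as volatility rises.

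\smallskip
\noindent\textbf{JEL subject classification}: C73; D81; Q52.

\smallskip
\noindent\textbf{MSC2020 subject classification}: 91A15; 93E20; 34E15; 91B76.

\section{Introduction}

Emission limits and industrial investments are expensive to undo, and both are decided under uncertainty. The usual conclusion is that more uncertainty is a reason to wait: see McDonald and Siegel (1986) for investment and Pindyck (2000) for environmental policy. In pollution control, however, the two decisions belong to different agents, and each decision provokes the other.

Ferrari and Koch (2019) model this as a nonzero-sum impulse game. A firm raises output when it falls to a lower threshold, and a government reduces it when it reaches an upper one. They give sufficient conditions for such rules to form an equilibrium and solve an example numerically. For volatilities between $0.19$ and $0.22$, they find that both inaction regions grow with volatility, and they attribute this to the value of waiting. We ask whether the value of waiting really governs this game.

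At low volatility a stronger force is at work. Suppose that output tends to grow. Without noise only the government has to act, and it does so periodically. If it cuts too deeply, the firm reinvests at once, so it stops where the firm is just indifferent. We call this a \emph{deterrence cycle}. With noise of variance $\eps$ the government needs a safety margin above the firm's threshold, and the optimal margin has order $\eps\log(1/\eps)$. It therefore regulates more leniently, investment becomes more attractive, the firm's threshold rises, and the government retreats further. This effect dominates the ordinary option value, which has order $\eps$. If output tends to decay, the roles are exchanged.

We prove three results for smooth diffusions with nonvanishing drift and single-peaked net payoffs, with intervention costs held fixed. First, every regular deterrence cycle generates a branch of equilibria on which, for small $\eps$, exactly one inaction region shrinks with $\eps$ (Theorem \ref{main}). Regularity holds for almost every fixed cost of the deterred agent. She intervenes with probability of order $\eps$ per cycle, although she does so only after a fluctuation against the drift. Second, suppose that the drift is positive, that growth conditions hold, that the firm would disturb the government's unconstrained cycle, and that all deterrence cycles are regular. Then threshold equilibria exist for small $\eps$, and \emph{all} of them lie on these branches (Theorem \ref{global}). Third, for a growing geometric Brownian motion with power payoffs, explicit conditions give a single branch, on which the firm invests earlier (Theorem \ref{power}). They cover the example of Ferrari and Koch. For power payoffs and small intervention costs we also find regular deterrence cycles for both signs of the drift, and output is \emph{higher} when the drift is negative (Proposition \ref{small}).

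Uncertainty is known to hasten investment in other settings. The closest result is that of Mason and Weeds (2010), where the cause is pre-emption in a one-off investment game. See also Lukas and Welling (2014) for another investment game and Gryglewicz et al.\ (2008) for projects of finite life. Here the agents act repeatedly, they do not race to move first, and the reversal comes with an infinite slope at $\eps=0$. For impulse games, A\"id et al.\ (2020a) and Basei et al.\ (2022) prove verification theorems and study explicit examples without drift. A\"id et al.\ (2020b) examine volatility numerically in an impulse--switching game, and De Angelis et al.\ (2024) solve the noiseless version of a singular control game of sustainable investment. We know of no earlier small-noise analysis of equilibria in a nonzero-sum impulse game. Deterrence by restraint is the old idea of limit pricing (Bain (1949)), related to regulatory threats in Glazer and McMillan (1992). Logarithmic safety margins are familiar from queueing control (Bell and Williams (2001)). Our separation of slow and fast solutions is the classical boundary layer method (O'Malley (1991)).

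Section \ref{setting} describes the game and reduces it to equations. Section \ref{solution} treats general diffusions, Section \ref{example} treats power payoffs, and Section \ref{conclusions} concludes.

\section{Setting and Problem Formulation}\label{setting}

Between interventions, output follows
\[
dX_t=\mu(X_t)\,dt+\sqrt{\eps}\,\sigma(X_t)\,dW_t,\qquad X_0=x>0,\quad \eps\in(0,1].
\]
The firm (agent 1) can raise $X$ by $\xi>0$ at cost $K_1+k_1\xi$. The government (agent 2) can lower it by $\xi$ at cost $K_2+k_2\xi$. Agent $i$ discounts at rate $r_i$, and all these constants are positive. The firm maximizes the expected discounted integral of $f_1(X)$ minus its intervention costs. The government minimizes that of $f_2(X)$ plus its intervention costs. In the notation of Ferrari and Koch, $f_1=\pi$, $f_2=C(\beta\,\cdot)$, $k_1=\kappa_1/\alpha$ and $k_2=\kappa_2$. Put
\[
D:=\sigma^2/2,\qquad \theta_i(x):=f_i(x)+k_i\big(\mu(x)-r_ix\big).
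\]
The following assumption holds throughout.

\begin{assumption}\label{ass}
(i) The functions $\mu,\sigma,f_1,f_2$ are $C^\infty$ on $(0,\infty)$. The coefficients $\mu,\sigma$ are Lipschitz and vanish at $0+$, $\sigma>0$, and $\mu$ has no zero in $(0,\infty)$.

(ii) We have $f_i\ge0$ and $f_i'>0$, with $f_1$ concave and $f_2$ convex.

(iii) There are $\hat x_1,\hat x_2\in(0,\infty)$ such that $\theta_1'(x)$ has the sign of $\hat x_1-x$ and $\theta_2'(x)$ has the sign of $x-\hat x_2$.
\end{assumption}

An impulse policy is admissible if it is adapted, keeps output positive, has no accumulation of intervention times, and gives its user a finite payoff. As in A\"id et al.\ (2020a), interventions at the same instant are executed one after another. Their order will not matter.

\begin{definition}
Let $0<b^1_1<b^1_2<b^2_2$ and $b^1_1<b^2_1<b^2_2$. The firm's rule moves $X$ to $b^1_2$ whenever $X\le b^1_1$, and the government's rule moves $X$ to $b^2_1$ whenever $X\ge b^2_2$. These rules form a \emph{threshold equilibrium} if, from every initial state, no agent gains by using another admissible policy while her opponent keeps applying her rule to the resulting state.
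\end{definition}

Below, ``equilibrium'' always means threshold equilibrium. We call the agent who pushes against the drift \emph{active} ($A$), and the other one \emph{passive} ($P$). If $\mu>0$, the firm is passive, and we set
\[
J=(0,\infty),\qquad (a,b,c,d)=(b^1_1,b^1_2,b^2_1,b^2_2).
\]
If $\mu<0$, the government is passive. We then take $-X$ as the state, keep the names $\mu,\sigma$ for its coefficients, and set
\begin{gather*}
J=(-\infty,0),\qquad (a,b,c,d)=(-b^2_2,-b^2_1,-b^1_2,-b^1_1),\\
f_P(x)=-f_2(-x),\qquad f_A(x)=-f_1(-x).
\end{gather*}
In both cases the drift on $J$ is positive. Agent $P$ maximizes and jumps from $a$ up to $b$, while $A$ minimizes and jumps from $d$ down to $c$. Both $f_P$ and $f_A$ have positive derivatives, $\theta_P$ has a single peak $\hat x_P$, and $\theta_A$ has a single trough $\hat x_A$.

The payoffs $v_P,v_A$ of the two rules solve
\begin{equation}\label{ode}
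\eps Dv_i''+\mu v_i'-r_iv_i+f_i=0\quad\text{on }[a,d].
\end{equation}
With $u_i(x):=v_i(x)-k_ix$, they also satisfy
\begin{equation}\label{match}
\begin{aligned}
u_P(b)-u_P(a)&=K_P,&\qquad v_P(c)&=v_P(d),\\
u_A(d)-u_A(c)&=K_A,& v_A(a)&=v_A(b).
\end{aligned}
\end{equation}
Indeed, a solution of the homogeneous problem attains its extrema inside $(a,d)$, so it vanishes by the maximum principle. Hence \eqref{ode}--\eqref{match} has a unique solution, and It\^o's formula identifies it with the payoffs.

The next lemma shows that, under Assumption \ref{ass}, the smooth-fit equations of Ferrari and Koch are necessary and need no additional inequalities.

\begin{lemma}\label{char}
Let $a<b<d$ and $a<c<d$. These thresholds form an equilibrium if and only if
\begin{equation}\label{fit}
u_P'(a)=u_P'(b)=u_A'(c)=u_A'(d)=0.
\end{equation}
In that case:
\begin{itemize}
\item[(i)] $u_P'>0$ on $(a,b)$ and $u_P'<0$ on $(b,d]$, while $u_A'<0$ on $[a,c)$ and $u_A'>0$ on $(c,d)$;
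\item[(ii)] $\theta_i(s)\le r_iu_i(s)<r_iu_i(t)\le\theta_i(t)$ for $(i,s,t)=(P,a,b)$ and $(A,c,d)$, and in particular $a<\hat x_P$ and $d>\hat x_A$;
\item[(iii)] $v_A'\ge0$ on $[b,d]$, and $v_A\le v_A(d)$ on $[a,d]$.
\end{itemize}
\end{lemma}

\begin{proof}
We do not use the sign of $\mu$, so statements about $A$ follow from those about $P$ by reflection.

\emph{Step 1: necessity.} Let $z$ be the derivative of $v_P$ with respect to the parameter $a$. Differentiating \eqref{match} gives $z(b)-z(a)=u_P'(a)$. Optimality from every initial state gives $z=0$ on $(a,d)$, so $u_P'(a)=0$. Varying $b$ gives $u_P'(b)=0$ in the same way.

\emph{Step 2: signs.} Assume \eqref{fit}, drop the index $P$, and put $y=u'$. Then
\[
\eps Dy'+\mu y=ru-\theta .
\]
Call $(s,t)$ a positive excursion if $y(s)=y(t)=0$ and $y>0$ in between. Then $y'(s)\ge0\ge y'(t)$, so $\theta(s)\le ru(s)<ru(t)\le\theta(t)$, and hence $s<\hat x$. Likewise, a negative excursion has $\theta(t)<\theta(s)$, so it ends to the right of $\hat x$.

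The same argument applied to $v$ and the increasing function $f$ shows that $v'$ has no negative excursion. Now $v'(a)=k>0$, $v(c)=v(d)$, and $v$ is not constant on any interval. Thus $\{v'<0\}=(e_0,d]$ for some $e_0\in(c,d)$. This gives (iii) by reflection, and it gives $y(d)<0$.

At a double zero $x$ of $y$ we have $\eps Dy''(x)=-\theta'(x)$. Suppose that a negative excursion of $y$ ends at $t$. Since $t>\hat x$, no positive excursion follows, so $t$ is an interior local maximum of $y$. This contradicts $y''(t)>0$. Hence $y\ge0$ on $[a,e]$, where $e\ge b$ is the last zero of $y$. A zero $x\in(a,e)$ would be a local minimum, so $x\ge\hat x$. Then $y\equiv0$ on $[x,e]$, which forces $\theta'\equiv0$ there and is impossible. Therefore $e=b$, and (i) and (ii) follow.

\emph{Step 3: sufficiency.} We use the original variables, with $(a,b,c,d)=(b^1_1,b^1_2,b^2_1,b^2_2)$. Outside $[a,d]$, the payoff $v_i$ has slope $k_i$ on agent $i$'s action region and is constant on her opponent's. By (i), $u_i(x')-u_i(x)\le K_i$ for all $x<x'$. So no impulse of agent $i$ improves $v_i$ by more than it costs, and her opponent's rule leaves $v_i$ unchanged.

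The function $v_1$ is $C^1$ and piecewise $C^2$ on $(0,d]$, and so is $v_2$ on $[a,\infty)$. By (ii), the left side of \eqref{ode} equals $\theta_1(x)-r_1u_1(a)\le0$ for $i=1$ and $x<a$. It equals $\theta_2(x)-r_2u_2(d)\ge0$ for $i=2$ and $x>d$.

It remains to apply It\^o's formula on $[0,T]$ and let $T\to\infty$. If the firm deviates, then $X\le d$ and $v_1,v_1'$ are bounded, so the limit is immediate. If the government deviates, then $((X-b)^+)^2$ never jumps upward, and Gronwall's lemma gives $\sup_{t\le T}\mathbb E[X_t^2]<\infty$. Since $v_2'$ is bounded, the stochastic integral is a martingale. Finite cost and the at least linear growth of $f_2$ give $\liminf_{T\to\infty}e^{-r_2T}\mathbb E[v_2(X_T)]=0$. Thus no deviation is profitable.
\end{proof}

\section{Solving the Game at Low Volatility}\label{solution}

\subsection{Construction of the Candidate Limits}

A \emph{cycle} is a pair $c<d$ in $J$. It describes a noiseless path that drifts from $c$ to $d$ and is then returned to $c$ by agent $A$. Its values $\bar v_i$ are the solutions on $J$ of $\mu\bar v_i'-r_i\bar v_i+f_i=0$ such that, with $\bar u_i(x):=\bar v_i(x)-k_ix$,
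\[
\bar v_P(c)=\bar v_P(d),\qquad \bar u_A(d)-\bar u_A(c)=K_A .
\]
The passive agent's gain from intervening at $c$, before her fixed cost, is
\[
G(c,d):=\max_{x\in[c,d]}\bar u_P(x)-\bar u_P(c).
\]

\begin{definition}
A cycle with $\bar u_A'(d)=0$ is \emph{free} if $\bar u_A'(c)=0$. It is a \emph{deterrence cycle} if $\bar u_A'(c)>0$ and $G(c,d)=K_P$.
\end{definition}

A free cycle satisfies the smooth-fit equations of $A$'s one-agent problem. In a deterrence cycle, $A$ would like to jump further, but $P$ is on the verge of responding.

Let $\psi_i:=\exp\int r_i/\mu$. Solutions of the first-order equation have the form $\bar g_i+\zeta_i\psi_i$, where $\bar g_i$ is a fixed solution and $\zeta_i\in\mathbb R$. They satisfy
\begin{equation}\label{H}
(\mu\bar v_i'/\psi_i)'=-f_i'/\psi_i,\qquad (\mu\bar u_i'/\psi_i)'=-\theta_i'/\psi_i .
\end{equation}
The first identity gives $\bar v_P'(c)>0>\bar v_P'(d)$, and hence $\bar u_P'(d)<0$. The second gives two further facts.
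\begin{itemize}
\item The function $\bar u_P$ has at most one critical point $b$ in $(c,d)$, and it has one if $G>0$. This point is the maximizer in $G$, and $b<\hat x_P$ and $\bar u_P'(c)>0$.
\item If $\bar u_A'(d)=0\le\bar u_A'(c)$, then $d>\hat x_A$ and $\bar u_A'>0$ on $(c,d)$.
\end{itemize}
For a deterrence cycle we may therefore define the positive numbers
\begin{equation}\label{nm}
n:=\frac{r_A\psi_A(d)\,\bar u_A'(c)}{\theta_A'(d)\,(\psi_A(d)-\psi_A(c))},\qquad
m:=\frac{\psi_P(b)-\psi_P(c)}{\psi_P(d)-\psi_P(c)}\cdot\frac{\bar v_P'(c)-n\bar v_P'(d)}{\bar u_P'(c)} .
\end{equation}
We call the cycle \emph{regular} if $m\ne1$. The next lemma shows that $m$ is the slope of $P$'s threshold as a function of $A$'s target.

\begin{lemma}\label{chain}
Near a deterrence cycle, with $a$ near $c$, the equations
\begin{equation}\label{five}
\begin{gathered}
\bar u_A(d)-\bar u_A(c)=K_A,\qquad \bar u_A'(d)=0,\qquad \bar v_P(d)=\bar v_P(c),\\
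\bar u_P'(b)=0,\qquad \bar u_P(b)-\bar u_P(a)=K_P
\end{gathered}
\end{equation}
determine $\zeta_A,d,\zeta_P,b,a$ as smooth functions of $c$. At the cycle all five derivatives are positive, and
\[
d'(c)=n,\qquad a'(c)=m,\qquad \frac{d}{dc}G(c,d(c))=(m-1)\,\bar u_P'(c).
\]
If the other data are fixed, then for almost every $K_P>0$ all deterrence cycles are regular.
\end{lemma}

\begin{proof}
At a critical point of $\bar u_i$ we have $\mu\bar u_i''=-\theta_i'$. Also $\mu\psi_i'=r_i\psi_i$. The linearization of \eqref{five} at $a=c$ is therefore
\begin{equation}\label{lin}
\begin{aligned}
(\psi_A(d)-\psi_A(c))\,\dot\zeta_A&=\bar u_A'(c)\,\dot c,\\
\theta_A'(d)\,\dot d&=r_A\psi_A(d)\,\dot\zeta_A,\\
(\psi_P(d)-\psi_P(c))\,\dot\zeta_P&=\bar v_P'(c)\,\dot c-\bar v_P'(d)\,\dot d,\\
\theta_P'(b)\,\dot b&=r_P\psi_P(b)\,\dot\zeta_P,\\
\bar u_P'(c)\,\dot a&=(\psi_P(b)-\psi_P(c))\,\dot\zeta_P .
\end{aligned}
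\end{equation}
This system is triangular, and each unknown is a positive multiple of $\dot c$. In particular, $\dot d=n\dot c$ and $\dot a=m\dot c$. Moreover,
\[
\dot G=(\psi_P(b)-\psi_P(c))\dot\zeta_P-\bar u_P'(c)\dot c=(m-1)\bar u_P'(c)\dot c .
\]
The first four equations of \eqref{five} do not involve $K_P$. They show that the cycles with $\bar u_A'(d)=0<\bar u_A'(c)$ and $G>0$ form a smooth one-dimensional manifold on which $G$ is smooth. By Sard's theorem, almost every $K_P$ is a regular value of $G$.
\end{proof}

\subsection{The Reversal Theorem}

We first need solutions of \eqref{ode} that remain smooth at $\eps=0$. The following fact is classical, and we prove the version that we use.

\begin{lemma}\label{slow}
Let $D>0$, $\mu$, $\rho$ and $f$ be smooth on a compact interval $I$, where $\mu$ has no zero. Let $\mu z_0'+\rho z_0+f=0$. There is $z\in C^2(I\times[0,1])$ with $z(\cdot,0)=z_0$ such that $\eps Dz''+\mu z'+\rho z+f=0$ for every $\eps\in(0,1]$.
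\end{lemma}

\begin{proof}
By reflection assume $\mu>0$, and let $x_0=\min I$ and $\Lambda'=\mu/D$. Choose $z_1,z_2$ with $\mu z_j'+\rho z_j=-Dz_{j-1}''$. Set $z=z_0+\eps z_1+\eps^2z_2+\eps^3R$, where
\[
\eps DR''+\mu R'+\rho R=g,\qquad R(x_0)=R'(x_0)=0,
\]
and $g=-Dz_2''$. For any continuous $g$, the solution of this problem satisfies
\[
R'(x)=\int_{x_0}^x\frac{\Lambda'(t)}{\eps}\,e^{-(\Lambda(x)-\Lambda(t))/\eps}\,\frac{g(t)-\rho(t)R(t)}{\mu(t)}\,dt .
\]
The kernel has mass at most one. Gronwall's lemma and the equation give $\|R\|+\|R'\|+\eps\|R''\|\le M\|g\|$ in the supremum norm, with $M$ independent of $\eps$. The function $\partial_\eps^jR$ solves the same problem with $g=-jD\partial_\eps^{j-1}R''$. Hence every partial derivative of $\eps^3R$ of order at most two is $O(\eps)$.
\end{proof}

Fix a compact interval $I\subset J$ and let $\Lambda'=\mu/D$. The function $\phi e^{-\Lambda/\eps}$ solves the homogeneous version of \eqref{ode} exactly when
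\[
\eps D\phi''-\mu\phi'-(D\Lambda''+r_i)\phi=0 .
\]
Lemma \ref{slow} thus gives $g_i,\Psi_i,\phi_i\in C^2(I\times[0,1])$, equal at $\eps=0$ to $\bar g_i$, $\psi_i$ and a positive function, with the following property. For small $\eps$ and any base point $s\in I$, the general solution of \eqref{ode} on $I$ is
\begin{equation}\label{rep}
S_i+\eta\,\phi_i\,e^{-(\Lambda-\Lambda(s))/\eps},\qquad S_i:=g_i+\zeta_i\Psi_i,\qquad \zeta_i,\eta\in\mathbb R .
\end{equation}
We write $U_i(x):=S_i(x)-k_ix$ and $\tilde\phi_i:=\Lambda'\phi_i-\eps\phi_i'$. Then $\tilde\phi_i>0$ for small $\eps$, and $(\phi_ie^{-\Lambda/\eps})'=-\eps^{-1}\tilde\phi_ie^{-\Lambda/\eps}$.

\begin{theorem}[Reversal Theorem]\label{main}
Let $(c,d)$ be a regular deterrence cycle, with maximizer $b$. For small $\eps>0$ there is a $C^1$ branch of equilibria $(a_\eps,b_\eps,c_\eps,d_\eps)$ converging to $(c,b,c,d)$ as $\eps\downarrow0$. It has the following properties.
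\begin{itemize}
\item[(i)] For each of the four thresholds $z_\eps$ there is $\lambda_z>0$ such that
\[
\frac{dz_\eps}{d\eps}=\frac{\lambda_z+o(1)}{1-m}\,\log\frac1\eps .
\]
Here $\lambda_c=\sigma^2(c)/(2\mu(c))$, $\lambda_a=m\lambda_c$ and $\lambda_d=n\lambda_c$. For each fixed $x\in(c,d)$, the same formula holds for $v_P(x)$ and $v_A(x)$, with positive constants depending on $x$.
\item[(ii)] For small $\eps$, exactly one agent's inaction region shrinks as $\eps$ increases. This agent is $P$ if $m<1$, and $A$ if $m>1$.
\item[(iii)] We have $c_\eps-a_\eps\sim\lambda_c\,\eps\log(1/\eps)$. The probability that the state, started at $c_\eps$, reaches $a_\eps$ before $d_\eps$ is $(\nu_0+o(1))\,\eps$, where
\[
\nu_0:=\frac{\lambda_c\,\bar u_A'(c)}{\bar v_A(b)-\bar v_A(c)}>0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a system that is regular at $\eps=0$.} Let $I$ contain $[c,d]$ in its interior. In this step $a,b,c,d$ denote the unknown thresholds. Put $E:=e^{-(\Lambda-\Lambda(a))/\eps}$ and write
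\begin{equation}\label{scale}
v_P=S_P+\eps\gamma_P\phi_PE,\qquad v_A=S_A+\gamma_A\phi_AE,\qquad E(c)=\eps\nu .
\end{equation}
The last relation says that
\begin{equation}\label{a}
a=\Lambda^{-1}\big(\Lambda(c)-\delta+\eps\log\nu\big),
\end{equation}
where $\delta=\eps\log(1/\eps)$. Conditions \eqref{match} and \eqref{fit} become the five equations
\begin{equation}\label{sys5}
\begin{aligned}
U_A(d)-U_A(c)-K_A&=\gamma_A\big[\eps\nu\phi_A(c)-(\phi_AE)(d)\big],\\
U_A'(d)&=\eps^{-1}\gamma_A(\tilde\phi_AE)(d),\\
S_P(d)-S_P(c)&=\eps\gamma_P\big[\eps\nu\phi_P(c)-(\phi_PE)(d)\big],\\
U_P'(b)&=\gamma_P(\tilde\phi_PE)(b),\\
U_P(b)-U_P(a)-K_P&=\eps\gamma_P\big[\phi_P(a)-(\phi_PE)(b)\big],
\end{aligned}
\end{equation}
and the three equations
\begin{equation}\label{sys3}
\begin{aligned}
U_P'(a)&=\gamma_P\tilde\phi_P(a),\\
S_A(b)-S_A(a)&=\gamma_A\big[\phi_A(a)-(\phi_AE)(b)\big],\\
U_A'(c)&=\nu\gamma_A\tilde\phi_A(c).
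\end{aligned}
\end{equation}
We now treat $\eps$ and $\delta$ as independent parameters. We define $a$ by \eqref{a} and take $w=(c,\zeta_A,d,\zeta_P,b,\gamma_P,\gamma_A,\nu)$ as the unknown. Near the cycle, $b$ and $d$ stay a positive distance to the right of $a$. Thus $E(b)$, $E(d)$ and $E(d)/\eps$ extend smoothly by zero to $\eps=0$. The system is $C^1$ in $(w,\eps,\delta)$ up to $\eps=0$, and it extends to a $C^1$ system for $\eps<0$ by reflection.

\emph{Step 2: solving the system.} At $\eps=0$, \eqref{sys5} reduces to \eqref{five} with $\Lambda(a)=\Lambda(c)-\delta$, and it does not involve $\gamma_P,\gamma_A,\nu$. For $\delta=0$ the cycle solves it. The equations \eqref{sys3} then determine $\gamma_P$, $\gamma_A$ and $\nu$ in turn, with
\[
\gamma_A=\frac{\bar v_A(b)-\bar v_A(c)}{\phi_A(c)}>0,\qquad \nu=\nu_0 .
\]
Their Jacobian in these three variables is triangular and invertible.

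The linearization of \eqref{sys5} is \eqref{lin} together with $\dot a=\dot c-\lambda_c\dot\delta$. It gives
\begin{equation}\label{cdot}
(1-m)\,\dot c=\lambda_c\dot\delta .
\end{equation}
Since $m\ne1$, the full Jacobian in $w$ is invertible. The implicit function theorem gives a locally unique $C^1$ solution $w(\eps,\delta)$.

Now set $\delta=\eps\log(1/\eps)$. For small $\eps$ we have $\eps\nu<1$, so $a_\eps<c_\eps<b_\eps<d_\eps$. By Lemma \ref{char}, these thresholds form an equilibrium.

\emph{Step 3: comparative statics.} Any $C^1$ function $z(\eps,\delta)$ satisfies
\[
\frac{d}{d\eps}\,z\Big(\eps,\eps\log\frac1\eps\Big)=\partial_\eps z+\Big(\log\frac1\eps-1\Big)\partial_\delta z=\big(\partial_\delta z(0,0)+o(1)\big)\log\frac1\eps .
\]
By \eqref{cdot} and Lemma \ref{chain}, the $\delta$-derivatives of $a,b,c,d,\zeta_P,\zeta_A$ are positive multiples of $1/(1-m)$, with the stated constants for $a,c,d$. For fixed $x\in(c,d)$, \eqref{scale} shows that $v_i(x)$ is $C^1$ in $(\eps,\delta)$, with $\delta$-derivative $\psi_i(x)\partial_\delta\zeta_i$ at the origin. This proves (i).

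The inaction regions are $\{x>a_\eps\}$ for $P$ and $\{x<d_\eps\}$ for $A$. Their endpoints move in the same direction, which proves (ii).

The first assertion of (iii) follows from \eqref{a}. The scale density of the diffusion is $e^{-\Lambda/\eps}$. By Laplace's method, the probability in (iii) is
\[
\frac{\int_{c_\eps}^{d_\eps}e^{-\Lambda/\eps}}{\int_{a_\eps}^{d_\eps}e^{-\Lambda/\eps}}=(1+o(1))\,E(c_\eps)=(\nu_0+o(1))\,\eps .\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $m<1$. If output grows, more volatility makes the firm invest earlier and raises its value on $(c,d)$, although its profit function is concave. If output decays, more volatility makes the government regulate earlier and lowers its cost inside the cycle, although its damage function is convex. In both cases the marginal effect of variance is infinite at zero.
\end{remark}

\subsection{Classification of the Equilibria}

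We next show that the scaling \eqref{scale} is forced, so the construction misses no equilibria near a regular deterrence cycle.

\begin{proposition}\label{limits}
Let $\eps_j\downarrow0$, and let $(a_j,b_j,c_j,d_j)$ be equilibria with $(b_j,c_j,d_j)\to(b,c,d)\in J^3$. Suppose that $\theta_P(a_j)$ is bounded below, as holds if $a_j$ stays in a compact subset of $J$. Then $c<d$, and one of the following holds:
\begin{itemize}
\item[(i)] $(c,d)$ is a free cycle and $G(c,d)\le K_P$;
\item[(ii)] $(c,d)$ is a deterrence cycle with maximizer $b$, and $a_j\to c$.
\end{itemize}
In case (ii), if the cycle is regular, the equilibria lie on the branch of Theorem \ref{main} for all large $j$. In particular, that branch is locally unique.
\end{proposition}

\begin{proof}
We may pass to subsequences freely. Take $I$ containing $b,c,d$ in its interior.

\emph{Step 1: a compactness observation.} Suppose that solutions of \eqref{ode} with $\eps=\eps_j$ are bounded at points $s_j\to s$ and $t_j\to t>s$ of $I$. Use \eqref{rep} with base point $s_j$. The coefficients $(\zeta_i,\eta)$ solve a linear system whose matrix tends to the invertible matrix
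\[
\begin{pmatrix}\psi_i(s)&\phi_i(s)\\ \psi_i(t)&0\end{pmatrix},
\]
so they are bounded. Along a subsequence, $S_i$ converges in $C^1(I)$ to a solution of the first-order equation. The solutions themselves converge to it in $C^1$, locally uniformly to the right of $s$. If in addition $u_i'(s_j)=0$, then
\begin{equation}\label{eta}
\eta=\eps_j\,U_i'(s_j)/\tilde\phi_i(s_j)=O(\eps_j).
\end{equation}

\emph{Step 2: the limit is a cycle.} Lemma \ref{char}(ii) gives $\theta_A(d_j)-\theta_A(c_j)\ge r_AK_A$, so $c<d$. It also bounds $u_A$ on $[c_j,d_j]$. Apply Step 1 with base point $c_j$. By \eqref{eta}, the limit is the value $\bar v_A$ of the cycle $(c,d)$. We have $\bar u_A'(d)=0$, and $\bar u_A'(c)\ge0$ by Lemma \ref{char}(i).

In the same way, $b_j-a_j$ is bounded away from zero and $u_P$ is bounded on $[a_j,b_j]$. Fix $a'\in I$ with $a'<\min(b,c)$, and apply Step 1 with $s_j=\max(a_j,a')$ and $t_j=b_j$. Either $s_j=a_j$ and \eqref{eta} applies, or $s_j=a'<c$. In both cases $v_P-S_P\to0$ uniformly on $[c_j,d_j]$. So the limit is the value $\bar v_P$ of the cycle. Since $u_P$ increases by at most $K_P$ between any two points, $G(c,d)\le K_P$. If $\bar u_A'(c)=0$, we are in case (i).

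\emph{Step 3: the deterrence case.} Let $\bar u_A'(c)>0$, and let $\eta_A$ be the coefficient of $v_A$ with base point $c_j$. By \eqref{eta}, $\eta_A/\eps_j$ has a positive limit. Thus the expression \eqref{rep} for $v_A$ tends to $+\infty$ at every fixed $x<c$ in $I$. But $v_A\le v_A(d_j)$ on $[a_j,d_j]$ by Lemma \ref{char}(iii), and $v_A(d_j)$ is bounded. Therefore $a_j\to c$.

It follows that $c<b$, $\bar u_P(b)-\bar u_P(c)=K_P$ and $\bar u_P'(b)=0$. Since $\bar u_P'(d)<0$, we have $b<d$. This is case (ii).

Finally, write the payoffs in the form \eqref{scale}. The thresholds and the $\zeta_i$ converge to their values at the cycle. The three equations \eqref{sys3} show in turn that $\gamma_P$, $\gamma_A$ and $\nu$ converge to their values in Step 2 of the proof of Theorem \ref{main}. For a regular cycle, uniqueness in the implicit function theorem finishes the proof.
\end{proof}

For a growing economy we obtain a global result, with no restriction on the location of the thresholds.

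\begin{theorem}\label{global}
Suppose that the drift of output is positive and that
\begin{equation}\label{growth}
\lim_{x\to\infty}\theta_1(x)=-\infty,\qquad \lim_{x\to\infty}\frac{f_2(x)}{x}=\infty,\qquad \int_0^{\hat x_2}\frac{\theta_2'}{\psi_2}=-\infty .
\end{equation}
Then there is exactly one free cycle $(c_0,d_0)$. Assume the \emph{conflict condition}
\begin{equation}\label{conflict}
G(c_0,d_0)>K_1 .
\end{equation}
Then a deterrence cycle exists. If all deterrence cycles are regular, as they are for almost every $K_1$, their number is finite and odd. In that case, for all small $\eps$, the equilibria are exactly those on the corresponding branches. At each of them, exactly one inaction region shrinks as $\eps$ increases.
\end{theorem}

\begin{proof}
Here $P=1$ and $A=2$.

\emph{Step 1: a bound on $d$.} Let $0\le\eps\le1$. Suppose that $v$ is a nondecreasing solution of the government's equation \eqref{ode} on $[B,d]$, and that $v(t)-v(s)\le K_2+k_2(t-s)$ for $B\le s\le t\le d$. We claim that $d$ is bounded in terms of $B$, uniformly in $\eps$.

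Assume $d\ge2B$. Let $\chi$ be a smooth probability density supported in $(1,2)$, and put $\chi_s(x)=s^{-1}\chi(x/s)$. Assumption \ref{ass}(i) bounds $\mu\chi_s-\eps(D\chi_s)'$ uniformly in $s$ and $\eps$. For $B\le s\le d/2$, integration by parts gives
\[
\Big|\int(r_2v-f_2)\chi_s\Big|=\Big|\int v'\,\big(\mu\chi_s-\eps(D\chi_s)'\big)\Big|\le M(K_2+k_2s).
\]
Subtract the cases $s=d/2$ and $s=B$, and use $v(d)-v(B)\le K_2+k_2d$. We obtain $f_2(d/2)\le f_2(2B)+M'(1+d)$. The claim follows from \eqref{growth}.

\emph{Step 2: the cycles.} By \eqref{H}, the condition $\bar u_A'(d)=0$ means that
\begin{equation}\label{Y}
\bar u_A'(x)=Y_A(x,d),\qquad\text{where}\quad Y_i(x,y):=\frac{\psi_i(x)}{\mu(x)}\int_x^y\frac{\theta_i'}{\psi_i}.
\end{equation}
For $d>\hat x_2$, $Y_A(x,d)$ is strictly increasing in $d$. By \eqref{growth}, its positivity set in $(0,d)$ is an interval $(z(d),d)$ with $0<z(d)<\hat x_2$. The integral of $Y_A(\cdot,d)$ over this interval is continuous and strictly increasing in $d$. It tends to zero as $d\downarrow\hat x_2$, and by Step 1 it exceeds $K_2$ for large $d$. It therefore equals $K_2$ at exactly one point $d_0$, and $(z(d_0),d_0)$ is the unique free cycle.

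For $d\ge d_0$, there is a unique $c(d)\in[z(d),d)$ with $\int_{c(d)}^dY_A(x,d)\,dx=K_2$, and it is continuous in $d$. The pairs $(c(d),d)$ with $d>d_0$ are exactly the cycles with $\bar u_A'(d)=0<\bar u_A'(c)$. Step 1 gives $c(d)\to\infty$ as $d\to\infty$, and $G=0$ once $c(d)\ge\hat x_1$.

By \eqref{conflict}, the continuous function $d\mapsto G(c(d),d)-K_1$ is positive at $d_0$ and negative for large $d$. Its zeros are the deterrence cycles. By Lemma \ref{chain}, its derivative at a zero has the sign of $m-1$. If all the cycles are regular, the zeros are simple, so their number is finite and odd.

\emph{Step 3: compactness.} Consider any equilibria with $\eps_j\downarrow0$. Lemma \ref{char}(ii) gives
\[
\theta_1(a_j)\ge\theta_1(0+),\qquad \theta_1(b_j)\ge\theta_1(0+)+r_1K_1,
\]
where $\theta_1(0+)=f_1(0+)$ is finite. By \eqref{growth}, $b_j$ stays in a compact interval $[1/B,B]$. Lemma \ref{char}(i) and (iii) allow us to apply Step 1 on $[B,d_j]$ when $d_j>B$. So $d_j$ is bounded, and $d_j>\hat x_2$.

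Suppose that $c_j\to0$ and $d_j\to d$ along a subsequence. Since $\theta_2$ is bounded below, Lemma \ref{char} bounds $u_A$ on $[c_j,d_j]$. Apply Step 1 of the proof of Proposition \ref{limits} with a fixed base point $s<d$. The limit $\bar u_A$ is nondecreasing on $(s,d]$ and has $\bar u_A'(d)=0$. As $s$ is arbitrary, $Y_A(\cdot,d)\ge0$ on $(0,d)$. This contradicts \eqref{growth}.

Thus Proposition \ref{limits} applies along a subsequence of every such sequence. Its case (i) is excluded by \eqref{conflict}. Hence all equilibria with small $\eps$ lie on the finitely many branches, and Theorem \ref{main}(ii) gives the last assertion.
\end{proof}

\section{The Power Example and Comparative Statics}\label{example}

In the original variables, let
\[
\mu(x)=\mu x,\qquad\sigma(x)=x,\qquad f_1(x)=x^p,\qquad f_2(x)=(\beta x)^q,
\]
where $\mu\ne0$, $0<p<1<q$ and $r_1,r_2>\mu$. The volatility is $\sqrt\eps$. Assumption \ref{ass} holds, and so does \eqref{growth} when $\mu>0$.

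\begin{theorem}\label{power}
Suppose that $\mu>0$, $r_2\ge q\mu$, $q\ge2p$, and that \eqref{conflict} holds. Then there is exactly one deterrence cycle, and it has $m<1$. For all small $\eps$ the game has exactly one threshold equilibrium. Its four thresholds are strictly increasing in $\eps$, with derivatives of order $\log(1/\eps)$. In particular, the firm's inaction region shrinks as volatility rises.
\end{theorem}

\begin{proof}
It suffices to prove that every deterrence cycle has $m<1$. Indeed, all zeros in Step 2 of the proof of Theorem \ref{global} are then downcrossings, so there is only one, and Theorems \ref{main} and \ref{global} apply. Write $x_s=ce^{\mu s}$, $b=x_t$ and $d=x_T$, with $0<t<T$.

\emph{Step 1: a bound on $n$.} The function $x^{1-q}\theta_2'(x)$ is increasing, so $x\theta_2'(x)\le d\,\theta_2'(d)(x/d)^q$ for $x\le d$. By \eqref{nm} and \eqref{Y},
\[
\frac cd\,n=\frac{\int_0^Te^{-r_2s}x_s\theta_2'(x_s)\,ds}{d\,\theta_2'(d)\int_0^Te^{-r_2s}\,ds}\le\frac{\int_0^Te^{-r_2s}e^{-q\mu(T-s)}\,ds}{\int_0^Te^{-r_2s}\,ds}.
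\]
The last ratio averages an increasing function of $s$, so it decreases in $r_2$. Evaluating it at $r_2=q\mu$ gives
\[
\frac cd\,n\le\frac{q\mu T}{e^{q\mu T}-1}\le e^{-q\mu T/2}\le e^{-p\mu T}.
\]
Hence $n\le(d/c)^{1-p}=f_1'(c)/f_1'(d)$.

\emph{Step 2: a bound on $m$.} Put $Z(s)=\bar v_P'(x_s)/f_1'(x_s)$ and $\omega=r_1-p\mu\in(0,r_1)$. Differentiating the equation for $\bar v_P$ gives $Z'=\omega Z-1$. Since $Z(T)<0$, we have $Z(s)=\omega^{-1}-Be^{\omega s}$ with $B>0$. By Step 1,
\[
\bar v_P'(c)-n\bar v_P'(d)\le f_1'(c)\big(Z(0)-Z(T)\big)=f_1'(c)B(e^{\omega T}-1).
\]
Also $0<k_1=f_1'(b)Z(t)\le f_1'(c)Z(t)$, so
\[
\bar u_P'(c)\ge f_1'(c)\big(Z(0)-Z(t)\big)=f_1'(c)B(e^{\omega t}-1).
\]
Therefore $m\le Q(r_1)/Q(\omega)$, where $Q(\rho):=(e^{\rho t}-1)/(e^{\rho T}-1)$. This is the mass of $[0,t]$ under the probability density proportional to $e^{\rho s}$ on $[0,T]$. It is strictly decreasing in $\rho$, so $m<1$.
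\end{proof}

Ferrari and Koch use $\mu=0.02$, $r_1=r_2=0.1$, $\beta=1$, $p=1/2$, $q=2$ and
\[
(K_1,k_1,K_2,k_2)=(0.5,\,0.8,\,0.6,\,0.3).
\]
To apply Theorem \ref{power}, only \eqref{conflict} needs checking. Here $\theta_2(x)=x^2-0.024x$, so $c_0<\hat x_2=0.012$. Moreover,
\[
\theta_2(d_0)=\theta_2(c_0)+r_2K_2>0.059>\theta_2(1/4),
\]
so $d_0>1/4$. The firm's value of the free cycle is
\[
\bar v_P(x)=\frac{1}{0.09}\Big(\sqrt x-\frac{\sqrt{d_0}-\sqrt{c_0}}{d_0^5-c_0^5}\,x^5\Big).
\]
It lies between $\sqrt x\,(1-(x/d_0)^{9/2})/0.09$ and $\sqrt x/0.09$. Thus $\bar v_P(1/8)>3.75$ and $\bar v_P(c_0)<1.22$, which gives
\[
G(c_0,d_0)>3.75-1.22-0.1>K_1 .
\]
So in their example the firm invests earlier as volatility rises, as long as volatility is low.

\begin{remark}
An approximate solution of \eqref{five} with $a=c$, not used in any proof, is $(c,b,d)\approx(0.173,0.257,0.331)$, with $m\approx0.6$. Ferrari and Koch report $b^1_1\approx0.156$, and decreasing, at volatility $0.2$. Their finding is consistent with ours. Together the two suggest that the investment threshold first rises and then falls.
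\end{remark}

Our last result shows that regular deterrence cycles also occur when output decays, and it locates them when interventions are cheap.

\begin{proposition}\label{small}
In the power example, with either sign of $\mu$, replace each $(K_i,k_i)$ by $(h^2K_i,h^2k_i)$. For small $h>0$ there is a deterrence cycle with $m<1$. As $h\downarrow0$, it shrinks to the output level
\[
x_+=\Big(\frac14\cdot\frac{pK_2}{q\beta^qK_1}\Big)^{\frac1{q-p}}\quad\text{if }\mu>0,\qquad
x_-=\Big(4\cdot\frac{pK_2}{q\beta^qK_1}\Big)^{\frac1{q-p}}\quad\text{if }\mu<0 .
\]
\end{proposition}

\begin{proof}
We work on $J$. The function $\theta_i$, and hence $Y_i$ in \eqref{Y}, now depends smoothly on $h$. We can write
\[
Y_i(x,y)=(y-x)Q_i(x,y,h),\qquad \int_x^yY_i(s,y)\,ds=(y-x)^2H_i(x,y,h),
\]
where $Q_i,H_i$ are smooth and $Q_i(x,x,0)=2H_i(x,x,0)=f_i'(x)/\mu(x)$. Put $d=c+hL_1$, $b=c+hL_2$ and $a=b-hL_3$. Then \eqref{five} is equivalent to
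\begin{gather*}
L_1^2H_A(c,d,h)=K_A,\qquad L_3^2H_P(a,b,h)=K_P,\\
hk_P+\int_0^1(L_2-L_1\tau)\,Q_P(c+hL_1\tau,b,h)\,d\tau=0 .
\end{gather*}
At $h=0$ the positive solution is $(L_1,L_2,L_3)=(\ell_A,\ell_A/2,\ell_P)(c)$, where $\ell_i:=(2\mu K_i/f_i')^{1/2}$. It is nondegenerate, so it extends smoothly in $(c,h)$. Thus $a-c=h\Phi(c,h)$, with $\Phi$ smooth and $\Phi(\cdot,0)=\ell_A/2-\ell_P$.

The equation $\Phi(c,0)=0$ says that $f_P'(c)/K_P=4f_A'(c)/K_A$. Its root is $x_+$ when the original drift is positive, and $-x_-$ when it is negative. At the root,
\[
\partial_c\Phi=\frac{\ell_P}{2}\Big(\frac{f_P''}{f_P'}-\frac{f_A''}{f_A'}\Big)<0,
\]
because $f_P$ is strictly concave and $f_A$ strictly convex in both orientations. So the root persists for small $h$. There we have $a=c<b<d$ and $\bar u_A'(c)=Y_A(c,d)>0$, which gives a deterrence cycle. Lemma \ref{chain} yields $m=1+h\,\partial_c\Phi<1$.
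\end{proof}

The factor $4$ has a simple origin. The passive agent jumps only to the middle of a short cycle, and fixed costs are proportional to squared jump sizes. The consequence is that the drift hurts the agent whom it appears to help. If we first let the noise vanish along these branches and then let the costs vanish, a decaying economy pollutes $16^{1/(q-p)}$ times as much as a growing one. For $p=1/2$ and $q=2$ this factor is about $6.35$.

\section{Conclusions}\label{conclusions}

The value of waiting does not determine how volatility affects the pollution game. Near a regular deterrence cycle, the leading effect of noise is a safety margin of order $\eps\log(1/\eps)$. Equilibrium feedback transmits this margin to all four thresholds with the factor $1/(1-m)$, and one of the agents acts sooner. For positive drift, under the growth and conflict conditions and for almost every fixed cost of the firm, this describes every threshold equilibrium at low volatility.

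Our results concern threshold equilibria and small noise, and we do not estimate the volatility at which the reversal ends. For negative drift, we classify only those equilibria whose thresholds stay in a compact set. A drift that vanishes inside the band, as in mean-reverting models, is not covered. There the noiseless state can come to rest, and a different limit problem is needed.

\end{document}
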